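\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Wpre}{W_{\mathrm{pre}}}
\DeclareMathOperator{\rlct}{rlct}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{flushleft}
{\Large\textbf{Generic and Exceptional Rank Profiles of Low-Rank Adaptation}}
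\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

A linearized low-rank adapter (LoRA) observes its update through a forward--backward covariance, which may be degenerate. Ferry, Monod and Yano showed that the real log canonical threshold (RLCT) of this model need not be attained at the ground truth. We ask for which true updates this can happen, and how it affects the learning coefficient as a function of the adapter rank. For every covariance, and for all true updates of a given rank outside a set of smaller dimension, we prove that the ground truth attains the global RLCT, multiplicity included. An exact formula reduces this RLCT to that of a homogeneous bilinear system. The learning coefficient is then concave in the adapter rank, and it increases strictly until it reaches the value for full fine-tuning. For exceptional updates, the dependence on the rank is arbitrary: every finitely supported sequence of nonnegative rationals occurs as the sequence of gaps below the full fine-tuning value. This happens for ReLU networks with a rank-one true update, while the local RLCT at the ground truth stays constant. In particular, the marginal likelihood can converge on any prescribed wrong rank.

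\paragraph{Keywords:} Low-rank adaptation; real log canonical threshold; rank selection; stress matrices; multiple descent.

\section{Introduction}

In low-rank adaptation (LoRA, \citealp{hu2021}), a frozen weight matrix $\Wpre\in\R^{m\times d}$ is replaced by
\[
\Wpre+BA,\qquad B\in\R^{m\times r},\ A\in\R^{r\times d},
\]
and the user must choose the rank $r$. Singular learning theory \citep{watanabe2009} measures the statistical cost of this choice by a rational number $\lambda_r$, the learning coefficient. With $n$ observations, the Bayes generalization error is asymptotic to $\lambda_r/n$, and the marginal likelihood favors the rank with the smallest $\lambda_r$ among those that realize the truth. The pair formed by $\lambda_r$ and its multiplicity is the real log canonical threshold (RLCT).

\citet{fmy2026} studied the RLCT of a linearized adapter. They showed that the pretrained network enters only through the image $V\subseteq\R^{m\times d}$ of a forward--backward (FB) covariance. If $V$ is a proper subspace, the data cannot separate the true update $Y_0$ from the other low-rank matrices in $Y_0+V^\perp$, and the RLCT is a minimum over all of them. Their analysis leaves two quantities undetermined. One is the threshold of a residual singularity at the ground truth. The other is the contribution of distant solutions, and this matters: in their Example~5.2.2, the RLCT is $(3,2)$ at the ground truth and $(3,3)$ on another rank stratum.

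We ask how typical this is and how far it can go. For which true updates can a distant singularity dominate? Raising $r$ opens new rank strata, so can it make the learning coefficient \emph{smaller}?

\paragraph{Contributions.} Let $k=\dim V$, so that full fine-tuning of the layer has learning coefficient $k/2$. Our first result, Theorem~\ref{thm:generic}, makes no assumption on $V$. For a generic true update of rank $\rho$ and every $r\ge\rho$, the ground truth attains the global RLCT, and
\[
\lambda_r=\frac{k-\dim S}{2}+\lambda^S_{r-\rho},\qquad S=\{Z\in V: Y_0^\top Z=0,\ ZY_0^\top=0\}.
\]
Here $\lambda^S_t$ is the learning coefficient of a rank-$t$ adapter with active subspace $S$ and true update zero. The multiplicities agree as well. We deduce that $r\mapsto\lambda_r$ is concave and increases strictly until it equals $k/2$.

Our second result, Theorem~\ref{thm:universal}, shows what can happen without genericity. For any finitely supported sequence of rationals $\delta_r\ge0$, there are a ReLU network and a rank-one true update with $\lambda_r=k/2-\delta_r$ for all $r$, although the local RLCT at the ground truth is always $(k/2,1)$. In an explicit $3\times d$ example, moving from the true rank $1$ to rank $2$ lowers the learning coefficient from $(d+1)/2$ to $5/2$.

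\paragraph{Structure of the Paper.} Related work is discussed next. Section~\ref{sec:prelim} collects rules for RLCTs, and Section~\ref{sec:model} introduces the model and its Fourier representation. Section~\ref{sec:generic} treats generic true updates and Section~\ref{sec:exceptional} treats exceptional ones. Section~\ref{sec:discussion} lists the questions that remain.

\paragraph{Related Work.} The closest work is \citet{fmy2026}, whose model and normalization we keep. Three other lines of research are relevant.

\paragraph{RLCTs of Low-Rank Models.} The case $V=\R^{m\times d}$ is reduced-rank regression. It was solved by \citet{aw2005}, and \citet{treisman2026} computes its local threshold at every true parameter. \citet{drton2025} determine learning coefficients of factor analysis at generic covariance matrices. These computations use the structure of a particular model. \citet{cullen2026} and \citet{graziani2026} relate learning coefficients of polynomial networks to secant dimensions and Jacobian ranks. In our setting the Jacobian rank accounts for the first term of the formula above. When $r>\rho$, a generic update of rank $\rho$ is a special point of the fitted model, and the second term appears.

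\paragraph{Rank Selection and Multiple Descent.} The singular BIC of \citet{dp2017} uses the RLCT of a model at a generic point of each submodel, which is the quantity in Theorem~\ref{thm:generic}. Example~\ref{ex:two-values} shows that for LoRA this quantity can take different values on different open sets. \citet{chen2021} design the ascents and descents of the risk of linear regression as features are added, and \citet{ma2026} studies double descent in the LoRA rank experimentally. Theorem~\ref{thm:universal} concerns a different regime, in which every model contains the truth and $n\to\infty$.

\paragraph{Sources of the Methods.} Stresses, and the passage from two solutions of a quadratic system to their midpoint, come from rigidity theory \citep{connelly2005,cw2010}. Stresses were brought to matrix completion by \citet{singer2010}. The estimate in Lemma~\ref{lem:key} is a variant of Weyl differencing \citep[cf.][]{birch1962}, and Lemma~\ref{lem:attractor} uses the averaging method of \citet{kaufman1968}. Encoding a polynomial by sums and inversions is familiar from universality theorems \citep{mnev1988,aam2018}.

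\section{Preliminaries on Singular Learning Theory}\label{sec:prelim}

\subsection{Real Log Canonical Thresholds}

Let $G$ be a real-analytic map with $G(x)=0$. Its local threshold $\rlct_x(G)=(\lambda,\theta)$ consists of the smallest pole of $\int\norm{G}^{-2z}$, taken over a small neighborhood of $x$, and the order of that pole. The number $\lambda$ is rational. If $G$ vanishes near $x$, we set $\rlct_x(G)=(0,1)$. A pair is smaller than another if it has smaller $\lambda$, or equal $\lambda$ and larger $\theta$. We use the following standard rules (\citealp{watanabe2009,lin2017}; see also \citealp[Section~2]{fmy2026}).

\begin{enumerate}[label=(R\arabic*)]
\item On every sufficiently small compact neighborhood of $x$, we have $\int e^{-n\norm{G}^2/2}\asymp n^{-\lambda}(\log n)^{\theta-1}$ as $n\to\infty$. In particular, $\rlct_x(G)\le\rlct_{x'}(G)$ for all zeros $x'$ near $x$. The function $\norm{G}^{-\alpha}$ is integrable near $x$ for $0<\alpha<2\lambda$.
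\item The threshold depends only on the ideal generated by the components of $G$, and it is invariant under analytic changes of coordinates. If $\norm{G}\lesssim\norm{G'}$ near a common zero $x$, then $\rlct_x(G)\le\rlct_x(G')$.
\item If $G$ and $G'$ use disjoint variables and have thresholds $(\lambda,\theta)$ and $(\lambda',\theta')$, then $(G,G')$ has threshold $(\lambda+\lambda',\theta+\theta'-1)$.
\item If $H$ is a submersion to $\R^e$ vanishing at $x$, and the restriction of $G$ to $\{H=0\}$ has threshold $(\lambda,\theta)$ at $x$, then $\rlct_x(H,G)=(e/2+\lambda,\theta)$.
\end{enumerate}

Thresholds can be read from a resolution. Let $\mu$ be a proper analytic map from a manifold that is an isomorphism over $\{G\ne0\}$. Suppose that, in coordinates $z$ centered at any given point, $\norm{G}^2\circ\mu$ and $\det d\mu$ are units times monomials $z^{2\alpha}$ and $z^{\beta}$. Attach to that point the minimum of the ratios $(\beta_i+1)/(2\alpha_i)$ and the number of indices attaining it. Then $\rlct_x(G)$ is the least of these pairs over $\mu^{-1}(x)$. A polynomial map has an algebraic resolution \citep{hironaka1964}, so it has only finitely many distinct local thresholds.

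\subsection{Thresholds in Families}

We will treat the true parameter as an extra variable. The next lemma says that, generically, this changes no local threshold. It is the real version of a standard fact \citep[cf.][Section~9.5]{lazarsfeld2004}, and we include a proof because we need the multiplicity.

\begin{lemma}\label{lem:family}
Let $G\colon\R^a\times\R^b\to\R^k$ be a nonzero polynomial map. There is a proper algebraic subset $\Sigma\subset\R^a$ such that
\[
\rlct_{(t,x)}(G)=\rlct_x\bigl(G(t,\cdot)\bigr)\qquad\text{whenever } t\notin\Sigma\text{ and }G(t,x)=0.
\]
\end{lemma}

\begin{proof}
Take an algebraic resolution of $\norm{G}^2$ defined over $\R$, and let $\mu\colon\mathcal N\to\R^{a+b}$ be the map on real points. The zero set of $\norm{G}^2\circ\mu$ is a finite union of smooth hypersurfaces $E_i$ with normal crossings, and $\det d\mu$ vanishes only there. Let $\mu_1$ be the $\R^a$-component of $\mu$. Consider the restrictions of $\mu_1$ to $\mathcal N$ and to all intersections of the $E_i$. By Sard's theorem, their critical values form a semialgebraic null set. Choose a proper algebraic set $\Sigma$ containing this set and all $t$ with $G(t,\cdot)\equiv0$.

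Let $t\notin\Sigma$. At a point of $\mu_1^{-1}(t)$, the components of $\mu_1$ and local equations of the $E_i$ through that point have independent differentials. They therefore extend to a chart $(\mu_1,z_1,\dots,z_b)$ in which $\norm{G}^2\circ\mu$ and $\det d\mu$ are units times monomials in $z$. In this chart $\mu$ preserves the first $a$ coordinates. Hence $\det d\mu$ restricts to the Jacobian determinant of the proper map $\mu_1^{-1}(t)\to\{t\}\times\R^b$. This map is thus a resolution of $\norm{G(t,\cdot)}^2$ with the same monomials. Both thresholds are the minimum of the same pairs over $\mu^{-1}(t,x)$.
\end{proof}

\section{LoRA and Its Rank Profile}\label{sec:model}

\subsection{The Linearized Model and Its Stresses}

For a network input $\xi$, let $h(\xi)\in\R^d$ be the activation entering the adapted layer. Let $g(\xi)\in\R^m$ be the gradient of the scalar network output with respect to the output of that layer. The linearized model has mean response $\ip{g(\xi)h(\xi)^\top,BA}$ and standard Gaussian noise. The data are generated by a true update $Y_0$ of rank $\rho$. The FB covariance is the second moment of the feature $gh^\top$. Its image $V$, the \emph{active subspace}, is the span of the support of this feature. We assume $k=\dim V\ge1$.

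Write $\cP_r=\R^{r\times d}\times\R^{m\times r}$, let $\Pi_V$ be the orthogonal projection onto $V$, and set
\[
F(A,B)=\Pi_V(BA)
\]
for every inner dimension. Splitting the inner index identifies $\cP_r$ with $\cP_\rho\times\cP_{r-\rho}$, and then $F(w,v)=F(w)+F(v)$. The Kullback--Leibler divergence is comparable to $\norm{F-\Pi_VY_0}^2$ \citep[Lemma~3.2.1]{fmy2026}.

\begin{definition}[Rank profile]
Let $r\ge\rho$, and write $Y_0=B_0A_0$ with $w_0=(A_0,B_0)\in\cP_\rho$. The \emph{global} and \emph{ground-truth} thresholds are
\[
\rlct_r(Y_0)=\min_{\substack{X\in\cP_r\\F(X)=\Pi_VY_0}}\rlct_X(F-\Pi_VY_0),
\qquad
\rlct_r^{\mathrm{true}}(Y_0)=\rlct_{(w_0,0)}(F-\Pi_VY_0).
\]
We write $\rlct_r(Y_0)=(\lambda_r,\theta_r)$ and call $(\lambda_r)_{r\ge\rho}$ the \emph{rank profile} of $Y_0$.
\end{definition}

Any two choices of $w_0$ differ by an element of $\mathrm{GL}_\rho$, so they give the same threshold. The pair $\rlct_r(Y_0)$ is the RLCT for a smooth positive prior on any sufficiently large ball. For such priors and bounded features, the theory of \citet{watanabe2009} gives expected Bayes generalization error $\lambda_r/n+o(1/n)$. It also shows that the marginal likelihoods $\mathcal Z_n(r)$ satisfy
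\begin{equation}\label{eq:bayes}
\log\frac{\mathcal Z_n(r)}{\mathcal Z_n(r')}=(\lambda_{r'}-\lambda_r)\log n+O_P(\log\log n).
\end{equation}

The adjoint of the differential of $F$ at $x=(A,B)$ is the map $T_xZ=(B^\top Z,ZA^\top)$ on $V$. Its kernel at $w_0$ describes the directions of $V$ that the adapter cannot reach to first order.

\begin{definition}[Stress space]
The \emph{stress space} of $Y_0$ is
\[
S=\ker T_{w_0}=\{Z\in V: Y_0^\top Z=0,\ ZY_0^\top=0\}.
\]
We put $s=k-\dim S$, which is the rank of $dF_{w_0}$. We call $Y_0$ \emph{stress-free} if $S=0$.
\end{definition}

If $Y_0$ is stress-free, then $F$ is a submersion at $(w_0,0)$, so $\rlct_r^{\mathrm{true}}(Y_0)=(k/2,1)$ for all $r\ge\rho$.

\begin{definition}[Zero-update threshold]
For a subspace $U\subseteq\R^{m\times d}$ and an integer $t\ge0$, let $(\lambda^U_t,\theta^U_t)$ be the local threshold of $(A,B)\mapsto\Pi_U(BA)$ at the origin of $\cP_t$. It equals $(0,1)$ if $t=0$ or $U=0$.
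\end{definition}

\subsection{Gaussian Integrals}

From here to the end of Section~\ref{sec:generic}, $V$ may be any nonzero subspace, whether or not it is spanned by rank-one matrices. Expectations are taken over independent standard Gaussian variables. Let $\gamma_n$ be the centered Gaussian measure on $V$ with covariance $nI$, and let $\Delta(Z)=\det(I+Z^\top Z)^{1/2}$. For $y,Z\in V$ we have
\begin{equation}\label{eq:fourier}
e^{-n\norm{y}^2/2}=\int_Ve^{i\ip{Z,y}}\,\gamma_n(dZ),
\qquad
\E_{X\in\cP_t}\,e^{i\ip{Z,F(X)}}=\Delta(Z)^{-t}.
\end{equation}
The second identity holds because $\ip{Z,BA}$ is a sum of $t$ independent copies of $b^\top Za$, and $\E e^{ib^\top Za}=\E e^{-\norm{Za}^2/2}=\Delta(Z)^{-1}$.

For weighted homogeneous maps, Gaussian integrals compute local thresholds \citep[cf.][]{aoyagi2013}. In the next lemma, any of the variables may be absent.

\begin{lemma}\label{lem:localize}
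Let $L(x,u,v)$ be continuous, with $L(x,\tau^2u,\tau v)=\tau^2L(x,u,v)$ for $\tau>0$. Let $U$ be compact, let $\eta>0$, and put $\cB_\tau=\{\norm{u}\le\tau^2\eta,\ \norm{v}\le\tau\eta\}$. Then, uniformly in $n$,
\[
\int_U\E_{u,v}\,e^{-n\norm{L}^2/2}\,dx\asymp\int_{U\times\cB_1}e^{-n\norm{L}^2/2}.
\]
\end{lemma}

\begin{proof}
The Gaussian density is bounded above and below on $\cB_1$. For $\tau\ge1$, rescaling shows that the Lebesgue integral of $e^{-n\norm{L}^2/2}$ over $U\times\cB_\tau$ is at most $\tau^{2\dim u+\dim v}$ times its integral over $U\times\cB_1$. Outside $\cB_\tau$, the Gaussian density is at most $e^{-\tau^2\eta^2/2}$. Now sum over the shells $\cB_{2^{j+1}}\setminus\cB_{2^j}$ for $j\ge0$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $Y_0$ have rank $\rho\ge0$.
\begin{enumerate}[label=(\arabic*)]
\item The sequence $(\lambda_t^V)_{t\ge0}$ is concave.
\item We have $\rlct_r(Y_0)\ge(\lambda_r^V,\theta_r^V)$ for all $r\ge\rho$.
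\item If $r>\rho+md$, then $\rlct_r(Y_0)=\rlct_r^{\mathrm{true}}(Y_0)=(k/2,1)$. In particular, $(\lambda^V_t,\theta^V_t)=(k/2,1)$ for $t>md$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:fourier}, Lemma~\ref{lem:localize} and (R1),
\[
J_t(n):=\int_V\Delta^{-t}\,d\gamma_n=\E_{X\in\cP_t}\,e^{-n\norm{F(X)}^2/2}\asymp n^{-\lambda_t^V}(\log n)^{\theta_t^V-1}.
\]
The Cauchy--Schwarz inequality gives $J_t^2\le J_{t-1}J_{t+1}$, which proves (1). For $y\in V$,
\[
\E_{X\in\cP_r}\,e^{-n\norm{F(X)-y}^2/2}=\int_Ve^{-i\ip{Z,y}}\Delta(Z)^{-r}\,\gamma_n(dZ)\le J_r(n),
\]
and (R1) gives (2).

For (3), we have $\Delta(Z)^2\ge1+\norm{Z}^2$ and $r>k$, so $\Delta^{-r}$ is Lebesgue integrable on $V$. Thus $J_r(n)\lesssim n^{-k/2}$, and (2) gives $\rlct_r(Y_0)\ge(k/2,1)$. Conversely, since $r-\rho\ge d$, every neighborhood of $(w_0,0)$ contains a point $(w_0,(A',0))$ with $A'$ of rank $d$. At this point the product is $Y_0$ and $F$ is a submersion. Hence $\rlct_r^{\mathrm{true}}(Y_0)\le(k/2,1)$ by (R1).
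\end{proof}

\section{Generic True Updates}\label{sec:generic}

We now show that a generic ground truth attains the global threshold. We first let the truth vary. In the enlarged parameter space, the required comparison holds at every point, with no genericity assumption. Lemma~\ref{lem:family} then transfers it to a fixed generic truth.

\subsection{Varying the Truth}

Fix $r\ge\rho\ge1$. For $w,x,u\in\cP_\rho$, $X\in\cP_r$ and $v\in\cP_{r-\rho}$, define
\[
G(w,X)=F(X)-F(w),\qquad L(x,u,v)=dF_x(u)+F(v).
\]
Since $F$ is a homogeneous quadratic map, passing to the midpoint gives the exact identity
\begin{equation}\label{eq:midpoint}
G\bigl(x-\tfrac u2,\ (x+\tfrac u2,v)\bigr)=L(x,u,v).
\end{equation}
This identifies $G$ near the ground truth with $L$ near $(w_0,0,0)$. It does not control a distant solution $X$, because the corresponding midpoint need not be close to $w_0$, or generic. To handle such $X$, we replace $\rho$ of its Gaussian rank-one summands by summands supported near the origin. The following estimate shows that, in Fourier space, this costs only a constant factor.

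\begin{lemma}\label{lem:key}
Let $w_0\in\cP_\rho$ and $\eta>0$, and let $U$ be the closed ball of radius $2\eta$ about $w_0$. Let $\phi$ be smooth and supported within distance $\eta$ of $w_0$, and put $\Psi(Z)=\int\phi(w)e^{i\ip{Z,F(w)}}\,dw$. Then, uniformly in $Z\in V$,
\[
|\Psi(Z)|\,\Delta(Z)^{-\rho}\lesssim\int_U\bigl(1+\norm{T_xZ}\bigr)^{-k-1}\,dx.
\]
\end{lemma}

\begin{proof}
Choose a smooth function $\psi(A,B)=\alpha(A)\beta(B)$ on $\cP_\rho$, supported within distance $\eta$ of the origin, as follows. Take $\alpha\ge0$ with $\alpha(0)>0$. Take $\beta=\beta_0*\beta_0$, where $\beta_0\ge0$ is even and nonzero. Then the Fourier transform $\widehat\beta$ is nonnegative and $\widehat\beta(0)>0$. Since $\ip{Z,BA}=\ip{ZA^\top,B}$, we have
\[
\Gamma(Z):=\int\psi(w')e^{-i\ip{Z,F(w')}}\,dw'=\int\alpha(A)\,\widehat\beta(ZA^\top)\,dA.
\]
The last integrand is nonnegative. It is bounded below by a positive constant on $\{\norm{A}\le c,\ \norm{ZA^\top}\le c\}$, for some $c>0$ independent of $Z$. Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $Z^\top Z$, and write the $\rho$ rows of $A$ in an orthonormal eigenbasis. The set then contains a box whose sides, in each row, are fixed multiples of $(1+\sigma_j^2)^{-1/2}$. Therefore
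\begin{equation}\label{eq:gamma}
\Gamma(Z)\gtrsim\Delta(Z)^{-\rho}.
\end{equation}

In the product $\Psi(Z)\Gamma(Z)$, substitute $w=x/2+u$ and $w'=x/2-u$. Then $F(w)-F(w')=dF_x(u)$, so
\[
\Psi(Z)\Gamma(Z)=\iint\phi(x/2+u)\,\psi(x/2-u)\,e^{i\ip{T_xZ,u}}\,du\,dx.
\]
The amplitude is smooth and compactly supported, and it vanishes unless $x=w+w'\in U$. Integration by parts in $u$ bounds the inner integral by a constant times $(1+\norm{T_xZ})^{-k-1}$, uniformly in $x$ and $Z$. Together with \eqref{eq:gamma}, this proves the lemma.
\end{proof}

\begin{prop}\label{prop:compare}
For all $w_0\in\cP_\rho$ and $X_0\in\cP_r$ with $F(X_0)=F(w_0)$,
\[
\rlct_{(w_0,X_0)}(G)\ge\rlct_{(w_0,0,0)}(L).
\]
Equality holds for $X_0=(w_0,0)$.
\end{prop}

\begin{proof}
The equality follows from \eqref{eq:midpoint} and (R2). Let $(\lambda,\theta)=\rlct_{(w_0,0,0)}(L)$. With $U$ and $\cB_1$ as in Lemmas~\ref{lem:key} and~\ref{lem:localize}, choose $\eta$ so small that (R1) applies to $L$ on $U\times\cB_1$. Take $\phi\ge0$ as in Lemma~\ref{lem:key}, with $\phi(w_0)>0$, and set
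\[
I(n)=\int\phi(w)\,\E_{X\in\cP_r}\,e^{-n\norm{G(w,X)}^2/2}\,dw.
\]
The weight in this integral is positive near $(w_0,X_0)$. By (R1), it suffices to prove $I(n)\lesssim n^{-\lambda}(\log n)^{\theta-1}$.

By \eqref{eq:fourier} and Lemma~\ref{lem:key},
\[
I(n)=\int_V\overline{\Psi(Z)}\,\Delta(Z)^{-r}\,\gamma_n(dZ)
\lesssim\int_U\int_V\bigl(1+\norm{T_xZ}\bigr)^{-k-1}\Delta(Z)^{-(r-\rho)}\,\gamma_n(dZ)\,dx.
\]
For $y\ge0$, we have
\[
(1+y)^{-k-1}\lesssim\sum_{j\ge0}2^{-j(k+1)}e^{-4^{-j}y^2/2},
\]
as one sees from the first term with $2^j\ge y$. Insert this with $y=\norm{T_xZ}$, and substitute $Z=2^jZ'$ in the $j$th term. Then $\gamma_n(dZ)\le2^{jk}\gamma_n(dZ')$ and $\Delta(Z)\ge\Delta(Z')$. Since $r\ge\rho$, the $j$th term is at most $2^{-j}$ times the term with $j=0$. Hence
\[
I(n)\lesssim\int_U\int_Ve^{-\norm{T_xZ}^2/2}\Delta(Z)^{-(r-\rho)}\,\gamma_n(dZ)\,dx
=\int_U\E_{u,v}\,e^{-n\norm{L(x,u,v)}^2/2}\,dx.
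\]
The equality uses \eqref{eq:fourier} and $\E_ue^{i\ip{Z,dF_x(u)}}=e^{-\norm{T_xZ}^2/2}$. By Lemma~\ref{lem:localize} and (R1), the right side is comparable to $n^{-\lambda}(\log n)^{\theta-1}$.
\end{proof}

\subsection{The Global Threshold}

The maps $G$ and $L$ give two families, one indexed by the truth and one by the midpoint. Restricting each to a generic member yields our first main result.

\begin{theorem}\label{thm:generic}
Let $V\subseteq\R^{m\times d}$ be any nonzero subspace, and let $1\le\rho\le\min\{m,d\}$. There is a semialgebraic set $\mathcal E$ of matrices of rank $\rho$, with $\dim\mathcal E<\rho(m+d-\rho)$, such that every $Y_0\notin\mathcal E$ of rank $\rho$ satisfies
\begin{equation}\label{eq:main}
\rlct_r(Y_0)=\rlct_r^{\mathrm{true}}(Y_0)=\Bigl(\frac s2+\lambda^S_{r-\rho},\ \theta^S_{r-\rho}\Bigr)
\qquad\text{for all }r\ge\rho.
\end{equation}
\end{theorem}

\begin{proof}
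For $r>\rho+md$, all three pairs equal $(k/2,1)$ by Lemma~\ref{lem:zero}(3), applied to $V$ and, if $S\ne0$, to $S$. For each of the finitely many remaining $r$, apply Lemma~\ref{lem:family} to $G$ with parameter $w$ and to $L$ with parameter $x$. Let $\Sigma\subset\cP_\rho$ be the union of the resulting algebraic sets.

Let $\mathcal E$ consist of the matrices of rank $\rho$ all of whose factorizations in $\cP_\rho$ lie in $\Sigma$. This set is semialgebraic. It has empty interior in the manifold of rank-$\rho$ matrices, since otherwise $\Sigma$ would contain a nonempty open set. So it has smaller dimension.

For $Y_0\notin\mathcal E$, choose a factorization $w_0\notin\Sigma$, and let $F(X_0)=\Pi_VY_0$. Lemma~\ref{lem:family} and Proposition~\ref{prop:compare} give
\[
\rlct_{X_0}(F-\Pi_VY_0)=\rlct_{(w_0,X_0)}(G)\ge\rlct_{(w_0,0,0)}(L)=\rlct_{(0,0)}\bigl(L(w_0,\cdot,\cdot)\bigr),
\]
with equality for $X_0=(w_0,0)$. This proves the first equality in \eqref{eq:main}.

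It remains to compute the last threshold. The image of $dF_{w_0}$ is $V\cap S^\perp$, which has dimension $s$. The component of $L(w_0,u,v)$ in this subspace, the component of $u$ in $\ker dF_{w_0}$, and $v$ together form an analytic coordinate system. The component of $L(w_0,u,v)$ in $S$ is $\Pi_SF(v)$, which depends only on $v$. Now (R2) and (R3) give the second equality.
\end{proof}

In the terminology of \citet[Theorem~4.2.1]{fmy2026}, the residual singularity at a generic ground truth has threshold exactly $(\lambda^S_{r-\rho},\theta^S_{r-\rho})$. Its higher-order terms affect neither $\lambda$ nor $\theta$. For $V=\R^{m\times d}$, the space $S$ is a full $(m-\rho)\times(d-\rho)$ matrix space, and \eqref{eq:main} becomes the reduction used by \citet{aw2005}.

The formula also constrains the shape of the rank profile.

\begin{cor}\label{cor:concave}
For $Y_0$ as in Theorem~\ref{thm:generic}, the rank profile is concave. It starts at $\lambda_\rho=s/2$, increases strictly until it reaches $k/2$, and is constant afterwards. If $S\ne0$, then $\lambda_r>\lambda_\rho$ for every $r>\rho$.
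\end{cor}

\begin{proof}
If $S=0$, the profile is constant by \eqref{eq:main}. Otherwise, it is concave by \eqref{eq:main} and Lemma~\ref{lem:zero}(1) applied to $S$. It eventually equals $k/2$ by Lemma~\ref{lem:zero}(3). So its increments are nonincreasing and eventually zero. They are therefore nonnegative, and once one of them vanishes, so do all later ones.
\end{proof}

By \eqref{eq:bayes}, if $S\ne0$, the marginal likelihood prefers the true rank to each larger rank by a power of $n$. When $V$ has enough symmetry, the genericity condition becomes explicit.

\begin{example}
Let $V$ be spanned by the matrix units $E_{ij}$ along the edges of a bipartite graph on $m+d$ vertices with $c$ connected components. Rescaling rows and columns preserves $V$ and all three pairs in \eqref{eq:main}. These rescalings act transitively on the rank-one matrices without zero entries, so \eqref{eq:main} holds for \emph{every} such $Y_0$. For the all-ones matrix, $S$ consists of the matrices in $V$ with zero row and column sums. This is the cycle space of the graph, and
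\[
\lambda_r=\tfrac12(m+d-c)+\lambda^S_{r-1}\qquad\text{for all }r\ge1.
\]
\end{example}

The right side of \eqref{eq:main} depends on the real geometry of $S$, which can vary between open sets of true updates.

\begin{example}\label{ex:two-values}
Let $V=\{Z\in\R^{3\times3}:Z_{11}=Z_{22}=Z_{33}\}$. It is spanned by seven rank-one matrices, namely the off-diagonal matrix units and the all-ones matrix. Let $Y_0=b_0a_0^\top$ have no zero entry, and let $y=(y_1,y_2,y_3)$ be its diagonal.

The map $Z\mapsto\diag(b_0)Z\diag(a_0)$ identifies $S$ with the matrices that have zero row and column sums and diagonal in $\R y$. Such a matrix is determined by its upper left $2\times2$ block, and its $(3,3)$ entry is the sum of that block. After linear changes of the rows and columns, $S$ is therefore spanned by
\[
Q=\begin{pmatrix}y_1&q\\q&y_2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad 2q=y_3-y_1-y_2.
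\]
Thus $s=5$. Take $r=2$, and normalize $Q$ by a congruence, which only rescales the second matrix. If $\det Q>0$, the two bilinear forms become $b_1a_1+b_2a_2$ and $b_1a_2-b_2a_1$. Their sum of squares is $\norm{a}^2\norm{b}^2$ on $\R^2\times\R^2$, with threshold $(1,2)$. If $\det Q<0$, they generate the ideal $(b_1a_2,b_2a_1)$, with threshold $(1,3)$ by (R3). For generic $Y_0$, Theorem~\ref{thm:generic} gives
\[
\rlct_2(Y_0)=\begin{cases}(7/2,\,2)&\text{if }\det Q>0,\\(7/2,\,3)&\text{if }\det Q<0.\end{cases}
\]
The two cases occur near $y=(1,1,1)$ and $y=(1,-1,1)$, respectively. So the RLCT is not almost everywhere constant on the rank-one submodel, and condition~(3.7) in the arXiv version of \citet{dp2017} fails here.
\end{example}

\section{Exceptional True Updates}\label{sec:exceptional}

We now construct arbitrary rank profiles. The building block is a singularity that is out of reach below a chosen rank $R$, dominates at rank $R$, and has too large a codimension to lower the learning coefficient above rank $R$.

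\subsection{Rank-One Systems and ReLU Networks}

Regard the rows of $B$ and the columns of $A$ as unknown vectors in $\R^r$. A \emph{rank-one system} is a finite list of equations $\ip{P,Q}=y$, where $P=B^\top g$ is a fixed linear combination of the rows and $Q=Ah$ is a fixed linear combination of the columns. Such an equation reads $\ip{gh^\top,BA}=y$, and it makes sense for every $r$.

A \emph{seed} of a system of $k$ equations is a solution $(A_0,B_0)\in\cP_1$ with $B_0A_0\ne0$ at which the Jacobian has rank $k$. If a seed exists, the $k$ matrices $gh^\top$ are linearly independent. Let $V$ be their span and let $Y_0=B_0A_0$. Then $Y_0$ is stress-free, and the equations generate the same ideal as $F-\Pi_VY_0$. Every such $V$ comes from a network.

\begin{lemma}\label{lem:relu}
Let $V$ be spanned by nonzero matrices $g_1h_1^\top,\dots,g_kh_k^\top$. There are a one-hidden-layer ReLU network $\varphi\colon\R^m\to\R$, a matrix $\Wpre$ and a finitely supported input distribution such that $f_W(\xi)=\varphi(W\xi)$ has active subspace $V$ at $\Wpre$. They can be chosen so that the linearization is exact on any given bounded set of updates.
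\end{lemma}

\begin{proof}
Rescale the $h_i$ to be distinct, and let $\xi$ be uniform on them. Choose $T>0$ bounding all entries of $Yh_i$, for all $i$ and all updates $Y$ in the given set. A large multiple $\Wpre$ of a generic matrix has the property that, for each coordinate $a$, the numbers $z_{ia}=(\Wpre h_i)_a$ are more than $2T$ apart. Let $\varphi_a$ be continuous and piecewise linear, with slope $(g_i)_a$ on $[z_{ia}-T,z_{ia}+T]$ for each $i$. Then $\varphi(z)=\sum_a\varphi_a(z_a)$ is a one-hidden-layer ReLU network. It satisfies $f_{\Wpre+Y}(h_i)=f_{\Wpre}(h_i)+g_i^\top Yh_i$ for $Y$ near zero and for $Y$ in the given set.
\end{proof}

For an analytic map $G$ on a manifold, let $\Lambda(G)$ be the infimum of $2\lambda$ over the local thresholds at all zeros of $G$. We put $\Lambda(G)=\infty$ if there are none. The next lemma makes the zeros of a chosen map $\pi$ compete for the threshold, without imposing $\pi=0$ as a constraint.

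\begin{lemma}\label{lem:attractor}
Let $\cX$ be a real-analytic manifold, and let $\pi\colon\cX\to\R^{r\times M}$ be analytic and not identically zero. For $c=(c_1,\dots,c_N)\in(\R^M)^N$, define
\[
\Theta_c(x,\sigma)=\bigl(\ip{\pi(x)c_\nu,\sigma_\nu}\bigr)_{\nu=1}^N\qquad\text{on }\cX\times(\R^r)^N.
\]
Then $\Lambda(\Theta_c)=\min\{N,\Lambda(\pi)\}$ for almost every $c$.
\end{lemma}

\begin{proof}
Locally $\norm{\Theta_c}\lesssim\norm{\pi}$, so $\Lambda(\Theta_c)\le\Lambda(\pi)$ by (R2). Fix $x$ with $\pi(x)\ne0$. For almost every $c$, all vectors $\pi(x)c_\nu$ are nonzero. Then $\Theta_c$ is a submersion at its zero $(x,0)$, so $\Lambda(\Theta_c)\le N$.

For the reverse inequality, let $0<\alpha<\min\{N,\Lambda(\pi)\}$ and $\beta=\alpha/N<1$. Let $C=\E|\zeta|^{-\beta}<\infty$, where $\zeta$ is a standard normal variable. Take all $c_\nu$ and $\sigma_\nu$ to be independent standard Gaussians. If $\pi(x)\ne0$, then
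\[
\E\,|\ip{\pi(x)c_\nu,\sigma_\nu}|^{-\beta}=C\,\E\norm{\pi(x)c_\nu}^{-\beta}\le C^2\norm{\pi(x)}_{\mathrm{op}}^{-\beta},
\]
where the last step projects onto a top singular vector. The norm of a vector is at least the geometric mean of the absolute values of its entries. By independence,
\[
\E_{c,\sigma}\norm{\Theta_c(x,\sigma)}^{-\alpha}\le C^{2N}\norm{\pi(x)}_{\mathrm{op}}^{-\alpha}.
\]
The right side is locally integrable on $\cX$ by (R1). Apply Fubini's theorem on a countable cover of $\cX$ by compact neighborhoods. For almost every $c$, the function $\norm{\Theta_c}^{-\alpha}$ is locally integrable, and so $\Lambda(\Theta_c)\ge\alpha$. Let $\alpha$ increase to $\min\{N,\Lambda(\pi)\}$ along a sequence.
\end{proof}

The case $M=1$ already gives a decrease by an unbounded factor.

\begin{example}\label{ex:drop}
Let $m=3$ and $d\ge5$, with rows $p_1,p_2,p_3$ and columns $q_1,\dots,q_d$. Consider the $d+1$ equations
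\[
\ip{p_1,q_1}=1,\quad\ip{p_2,q_2}=1,\quad\ip{p_3,q_2}=0,\qquad\ip{p_3-p_1,q_\nu}=0\quad(3\le\nu\le d).
\]
They have the seed $B_0=(1,1,0)^\top$, $A_0=(1,1,0,\dots,0)$. The first three equations force $q_1,q_2\ne0$, so they are a submersion along their zero set $\cX$. Put $\pi=p_3-p_1$.

For $r=1$, we have $p_3=0\ne p_1$ on $\cX$, so $\Lambda(\pi|_\cX)=\infty$. For $r\ge2$, the map $\pi$ has zeros on $\cX$, for instance $p_1=p_3=q_1=e_1$ and $p_2=q_2=e_2$. Modulo $\pi$, the third equation is $\ip{p_1,q_2}=0$. Differentiating the three equations in $q_1$, $p_2$ and $p_1$, respectively, shows that together with $\pi$ they form a submersion at each common zero. Thus $\Lambda(\pi|_\cX)=r$.

Nonzero scalars $c_\nu$ do not change the ideal of $\Theta_c$. Lemma~\ref{lem:attractor} and (R4) therefore give
\[
\lambda_1=\frac{d+1}{2},\qquad\lambda_r=\frac{3+\min\{r,d-2\}}{2}\quad(r\ge2).
\]
In particular $\lambda_2=5/2$, whereas the ground-truth value is $(d+1)/2$ at every rank.
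\end{example}

\subsection{Prescribing the Rank Profile}

To control the position and depth of the drop, we need a system that first becomes solvable at a chosen rank and has a chosen fractional threshold there.

\begin{lemma}\label{lem:gadget}
For all integers $R,j\ge1$, there is a rank-one system $f$ of $e\ge1$ equations with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item It has no solution for $r<R$, and $\Lambda(f)=e-1+1/j$ for $r=R$.
\item Every column combination $Q$ in the system is a nonzero linear form, and it occurs in some equation with nonzero right side.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\omega_1,\dots,\omega_j$ by the partial fraction expansion
\[
\frac{x^j}{\prod_{i=1}^j(x+i)}=1+\sum_{i=1}^j\frac{\omega_i}{x+i}.
\]
Use rows $p_1,\dots,p_R,p$ and columns $q_1,\dots,q_R,q_1',\dots,q_j'$, with the equations
\begin{align*}
\text{(a)}\ \ &\bigl(\ip{p_a,q_b}\bigr)_{a,b}=I_R,
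&\text{(b)}\ \ &\ip{p,q_b}=0\quad(2\le b\le R),\\
\text{(c)}\ \ &\ip{p+ip_1,q_i'}=1\quad(1\le i\le j),
&\text{(d)}\ \ &\textstyle\ip{p_1,\sum_i\omega_iq_i'}=-1.
\end{align*}
Property (2) holds by inspection, and (a) has no solution for $r<R$.

Let $r=R$. Then (a) says that $(p_a)$ and $(q_b)$ are dual bases. Put $x=\ip{p,q_1}$. Along the solution set of (a)--(c), differentiate (a) in the $q_b$, then $x$ and (b) in $p$, and then (c) in the $q_i'$. The resulting matrix is block triangular with surjective diagonal blocks. So (a)--(c) are a submersion along their solution set, and $x$ is a local coordinate on that set. The value $x=0$ is attained, with $p=0$ and $q_i'=q_1/i$.

On this set $p=xp_1$, so (c) gives $\ip{p_1,q_i'}=1/(x+i)$. Equation (d) therefore restricts to $x^j/\prod_i(x+i)=0$. Since $x^j$ has threshold $(1/(2j),1)$, rule (R4) gives (1).
\end{proof}

\begin{theorem}\label{thm:universal}
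Let $\delta_1,\delta_2,\dots$ be nonnegative rational numbers, only finitely many of them nonzero. There are a layer of a ReLU network, with active subspace of some dimension $k$, and a stress-free true update $Y_0$ of rank one such that, for all $r\ge1$,
\[
\lambda_r=\frac k2-\delta_r\qquad\text{and}\qquad\rlct_r^{\mathrm{true}}(Y_0)=\Bigl(\frac k2,1\Bigr).
\]
Conversely, the rank profile of every stress-free update of rank one has this form.
\end{theorem}

\begin{proof}
The converse holds because $\lambda_r$ is rational, is at most the ground-truth value $k/2$, and equals $k/2$ for large $r$ by Lemma~\ref{lem:zero}(3).

For the construction, Lemma~\ref{lem:relu} reduces us to finding a rank-one system with a seed and the required profile. A union of systems with seeds, in disjoint variables, again has a seed. Under such a union the numbers of equations add, and by (R3) so do the learning coefficients. The single equation $\ip{p,q}=1$ realizes the zero sequence. So we may assume that $\delta_R=\delta>0$ for one index $R$, and that $\delta_r=0$ otherwise.

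\emph{A system that becomes solvable at rank $R$.} Write $2\delta=J-l/j$ with positive integers $J,l,j$. Let $f$ be the union of $l$ disjoint copies of the system in Lemma~\ref{lem:gadget}. Write its equations as $\ip{P_i,Q_i}=y_i$ for $1\le i\le e$, and note that $e\ge l$. We indicate the rank by a subscript on $\Lambda$. Then
\[
\Lambda_r(f)=\infty\quad(r<R),\qquad\Lambda_R(f)=e-l+l/j.
\]
Put $M=e+J$ and $N=RM-l+J$, which are positive integers.

\emph{Slack variables.} Add $M$ new rows $\pi_1,\dots,\pi_M\in\R^r$, and collect them in a matrix $\pi\in\R^{r\times M}$. Replace $f$ by the system
\[
H_i=\ip{P_i+\pi_i,Q_i}-y_i=0,\qquad1\le i\le e.
\]
By Lemma~\ref{lem:gadget}(2), every $Q_i$ is nonzero on $\cX_r=\{H=0\}$. Differentiating $H_i$ in $\pi_i$ shows that $H$ is a submersion along $\cX_r$.

The manifold $\cX_1$ has a point $x_0$ with $\pi\ne0$. To find one, choose the old variables so that all $Q_i\ne0$, solve for $\pi_1,\dots,\pi_e$, and set $\pi_M=1$. Padding with zeros gives such a point of every $\cX_r$.

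The maps $(H,\pi)$ and $(f,\pi)$ generate the same ideal. Rules (R2)--(R4) therefore give
\[
\Lambda(\pi|_{\cX_r})=rM+\Lambda_r(f)-e.
\]
For $r<R$, this is infinite. For $r=R$, it equals $RM-l+l/j=N-2\delta$. For $r>R$, it is at least $(R+1)M-e=RM+J\ge N$.

\emph{The final system.} Add $N$ new columns $\sigma_1,\dots,\sigma_N$ and the equations $\ip{\pi c_\nu,\sigma_\nu}=0$. Choose $c$ so that Lemma~\ref{lem:attractor} holds on $\cX_r$ for every $r$, and so that $\pi(x_0)c_\nu\ne0$ for every $\nu$. This excludes only countably many null sets.

We obtain a rank-one system of $k=e+N$ equations. At $(x_0,0)$, its Jacobian in the variables $\pi_1,\dots,\pi_e,\sigma_1,\dots,\sigma_N$ is diagonal and invertible. The product $BA$ is nonzero there because some $y_i\ne0$. So $(x_0,0)$ is a seed. By (R4) and Lemma~\ref{lem:attractor},
\[
2\lambda_r=e+\min\{N,\Lambda(\pi|_{\cX_r})\}=\begin{cases}k-2\delta&\text{if }r=R,\\k&\text{if }r\ne R,\end{cases}
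\]
which is the required profile.
\end{proof}

\begin{cor}\label{cor:selection}
For any $1\le r^*\le r_{\max}$, there are a ReLU network and a rank-one true update with the following property. Give each rank $r\le r_{\max}$ positive prior probability and a smooth positive prior on a sufficiently large ball in $\cP_r$. Then the posterior probability of rank $r^*$ tends to one in probability.
\end{cor}

\begin{proof}
Take $\delta_{r^*}=1$ and $\delta_r=0$ otherwise in Theorem~\ref{thm:universal}, and apply \eqref{eq:bayes}.
\end{proof}

Once the balls are fixed, Lemma~\ref{lem:relu} lets us choose the network so that its linearization is exact on them. The corollary then holds for the nonlinear network itself.

\begin{remark}
The constant $k/2$ in Theorem~\ref{thm:universal} cannot also be prescribed freely, because every rank profile is subadditive. Indeed,
\[
\norm{F(X,X')-\Pi_VY_0}\le\norm{F(X)-\Pi_VY_0}+\norm{F(X')}.
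\]
Hence (R2), (R3) and Lemma~\ref{lem:zero}(2) give $\lambda_{r+r'}\le\lambda_r+\lambda^V_{r'}\le\lambda_r+\lambda_{r'}$ for $r,r'\ge\rho$.
\end{remark}

\section{Discussion}\label{sec:discussion}

A distant rank stratum can dominate only when the true update is in special position relative to the FB covariance. For a generic update, the local learning coefficient at the ground truth is the global one, however degenerate the covariance may be, and each additional unit of rank costs no more than the previous one. For an exceptional update, the local value can exceed the global one by an unbounded factor, and the Bayes generalization error can rise and fall with the rank in any finite pattern.

Several questions remain. The exceptional set in Theorem~\ref{thm:generic} comes from a resolution of singularities, and we have no direct test for membership. The theorem reduces the RLCT to the zero-update threshold of the stress space, for which we do not give a closed form in general. Theorem~\ref{thm:universal} prescribes the learning coefficients but not their multiplicities. Finally, all our results are asymptotic. It would be useful to know how large $n$ must be before an update close to the exceptional set follows its generic profile.

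\end{document}
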